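# Optimal Bounds for Active Learning via Dependent Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels agnostic linear regression needs when rows are drawn with leverage score marginals, but not independently. Shimizu, Cheng, Musco and Weare proved that $O(D^2 d\log d+Dd/\epsilon)$ labels suffice under one-sided $\ell_\infty$ independence with parameter $D$. We improve this to $O(D(d\log d+d/\epsilon))$, prove a matching lower bound, and weaken the hypothesis to one-sided *spectral* independence. The main new step uses no matrix concentration inequality: a scalar Bernstein bound already controls the smallest singular value of the sampled matrix. We also construct, for every data matrix, a polynomial time sampler with exact leverage score marginals that needs only $O(d/\epsilon)$ labels. Shimizu et al. obtained this rate for univariate polynomial regression.

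## 1 Introduction

An instance of active linear regression consists of a known matrix $\mathbf A\in\mathbb R^{n\times d}$ and a vector $\mathbf b\in\mathbb R^n$ whose entries are revealed only on request. Let $\mathbf x^*$ minimize $\|\mathbf A\mathbf x-\mathbf b\|_2$. Given $\epsilon\in(0,1]$, the learner should read few entries of $\mathbf b$ and return $\tilde{\mathbf x}$ with

$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2\le(1+\epsilon)\|\mathbf A\mathbf x^*-\mathbf b\|_2^2.\tag{1.1}$$

The setting is agnostic, meaning that $\mathbf b$ is arbitrary. It arises when fitting surrogate models for parametric PDEs, where the model is misspecified and every label costs a numerical solve.

### 1.1 Leverage Score Sampling

Without loss of generality, $\mathbf A$ has rank $d$ and no zero rows. Let the columns of $\mathbf U\in\mathbb R^{n\times d}$ be an orthonormal basis for its range, and let $\mathbf u_i$ be the $i$-th row of $\mathbf U$.

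**Definition 1.1 (Leverage score marginals).** The leverage score of row $i$ is $\tau_i=\|\mathbf u_i\|_2^2$. A random vector $\boldsymbol\xi\in\{0,1\}^n$ has *leverage score marginals with budget $k$* if $\mathbb E\xi_i=p_i:=\min(1,c\tau_i)$, where $c$ is chosen so that $\sum_ip_i=k$.

Since $\sum_i\tau_i=d$, we have $c\ge k/d$. The learner reads $b_i$ when $\xi_i=1$ and returns

$$\tilde{\mathbf x}=\arg\min_{\mathbf x}\sum_i\frac{\xi_i}{p_i}(\mathbf a_i^T\mathbf x-b_i)^2,\tag{1.2}$$

where $\mathbf a_i$ is the $i$-th row of $\mathbf A$. For independent $\xi_i$, a budget of $O(d\log d+d/\epsilon)$ gives (1.1) with probability $99/100$ [Sar06].

Shimizu, Cheng, Musco and Weare [SCMW24] found that dependent samples with the same marginals can do better in practice. Their main theorem covers any sampler that takes exactly $k$ rows and is one-sided $\ell_\infty$-independent with parameter $D_{\rm inf}$. It requires

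$$k\ge C\left(D_{\rm inf}^2\,d\log d+D_{\rm inf}\,d/\epsilon\right).\tag{1.3}$$

Their second theorem removes the logarithm for pivotal sampling of polynomials on an interval.

### 1.2 Our Contributions

These results leave the following question open:

> *How much can dependence cost a leverage score sampler, and how much can it gain?*

Our main theorem improves both the hypothesis and the bound in (1.3). The conditions it uses are defined in Section 3.

**Theorem 1.1.** *Let $\boldsymbol\xi$ have leverage score marginals with budget $k$, and let $D\ge1$. Suppose that either*

*(a) $\boldsymbol\xi$ always selects exactly $k$ rows and is one-sided spectrally independent with parameter $D$, or*

*(b) $\boldsymbol\xi$ satisfies the scalar Bernstein condition with parameter $D$.*

*There is a universal constant $C$ such that, for every $\mathbf b$ and $\delta\in(0,1)$, the estimator (1.2) satisfies (1.1) with probability at least $1-\delta$ whenever*

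$$k\ge CD\left(d\log\frac{2d}{\delta}+\frac d{\epsilon\delta}\right).$$

**Corollary 1.1.** *For a sampler with leverage score marginals, (1.1) holds with probability $99/100$ in each of the following cases.*

1. *The sampler selects exactly $k$ rows, is one-sided $\ell_\infty$-independent with parameter $D_{\rm inf}\ge1$, and $k\ge CD_{\rm inf}(d\log d+d/\epsilon)$.*
2. *The sampler is negatively cylinder dependent (for instance, negatively associated), and $k\ge C(d\log d+d/\epsilon)$.*

Part 1 saves a factor $D_{\rm inf}$ in the first term of (1.3). The gain from Theorem 1.1 itself can be much larger. Appendix B.2 gives a sampler with $D=8$ and $D_{\rm inf}\ge\sqrt k$, for which (1.3) is vacuous.

The new bound is optimal in $D$, $d$ and $\epsilon$ simultaneously, even among estimators other than (1.2).

**Theorem 1.2.** *Let $d,D,m$ be positive integers with $m\le(d\log d+d/\epsilon)/80$, and let $k=Dm$. There are a matrix $\mathbf A$ with $d$ columns and a sampler of exactly $k$ rows, with leverage score marginals and $D_{\rm inf}\le2D$, for which the following holds. For every estimator that sees only the sampled labels, there is a $\mathbf b$ on which (1.1) fails with probability at least $1/20$.*

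In the other direction, well-chosen dependence removes the logarithm for every matrix.

**Theorem 1.3.** *There is a universal constant $C$ such that, for every $\mathbf A$ and every integer $k$ with $Cd\le k\le n$, Algorithm 1 selects exactly $k$ distinct rows, has leverage score marginals, and has the following properties.*

1. *Every outcome satisfies $\big\|\sum_i\xi_i\mathbf u_i\mathbf u_i^T/p_i-\mathbf I\big\|\le1/2$.*
2. *For every $\mathbf b$, the estimator (1.2) satisfies $\mathbb E\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2\le(1+Cd/k)\|\mathbf A\mathbf x^*-\mathbf b\|_2^2$.*

*In particular, $k=O(d/\epsilon)$ gives (1.1) with probability $99/100$. For rational $\mathbf A$, the algorithm runs in expected polynomial time.*

### 1.3 Related Work

The factor $D_{\rm inf}^2$ in (1.3) comes from the matrix Chernoff bound of Kaufman, Kyng and Soldà [KKS22]. The later matrix Bernstein inequality of Adamczak and Kavvadias [AK25] has the same hypothesis and the same quadratic dependence. Matrix Chernoff bounds are also known for particular families, including pipage rounding [HO14] and matroid and Lorentzian measures [Erc26]. These results treat both tails and summands of any rank. We treat only the lower tail of a rank-one sum, to constant accuracy, which is all that regression needs. We know of no earlier bound of the optimal order for this tail under general spectral independence or negative cylinder dependence.

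Scalar concentration under local spectral conditions was studied by Dikstein and Hopkins [DH24]. Das, Hopkins, Ray and Tung [DHRT26] obtained an optimal Chernoff bound for local spectral expanders up to the trickle-down threshold. For spin systems, stability of spectral independence under small external fields and related exponential moment bounds appear in [Mix26, §8.2] and [Ent26, §2.8]. Our implication from (a) to (b) is a version of these results, and we claim no novelty for it. We prove it in order to have the one-sided form with explicit dependence on $D$. The new part of Theorem 1.1 is the passage from (b) to a spectral bound.

Chen and Price [CP19] achieved the optimal $O(d/\epsilon)$ label complexity with sampling probabilities and weights that change during the algorithm. Dolbeault and Cohen [DC22] used the Kadison–Singer theorem [MSS15] and a random part of a partition to obtain constant-factor expected error from $O(d)$ samples. Theorem 1.3 matches the rate of [CP19]. What it adds is that the sample size, the marginals and the weights are exactly those of Definition 1.1 and (1.2), so dependence alone accounts for the gain.

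### 1.4 Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm, and $C$ for universal constants that may differ between statements. Logarithms are natural unless marked. Let $\mathbf w_i=\mathbf u_i/\|\mathbf u_i\|_2$ and $\mathcal R=\{i:p_i<1\}$. Rows outside $\mathcal R$ are always sampled. For $i\in\mathcal R$ we have $\mathbf u_i\mathbf u_i^T/p_i=\mathbf w_i\mathbf w_i^T/c$. For a set $B$, write $p(B)=\sum_{i\in B}p_i$ and $\tau(B)=\sum_{i\in B}\tau_i$.

**Regression error.** Let $\mathbf z=\mathbf b-\mathbf A\mathbf x^*$. For $\mathbf q\in[0,1]^n$, define

$$\mathbf G(\mathbf q)=\sum_i\frac{q_i}{p_i}\mathbf u_i\mathbf u_i^T,\qquad \mathbf g(\mathbf q)=\sum_i\frac{q_i}{p_i}z_i\mathbf u_i .$$

Then $\mathbf G(\mathbf p)=\mathbf I$ and $\mathbf g(\mathbf p)=\mathbf U^T\mathbf z=\mathbf 0$. If $\mathbf G(\boldsymbol\xi)$ is invertible, the normal equations for (1.2) give $\mathbf A\tilde{\mathbf x}-\mathbf A\mathbf x^*=\mathbf U\mathbf G(\boldsymbol\xi)^{-1}\mathbf g(\boldsymbol\xi)$. This vector is orthogonal to $\mathbf z$, so

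$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2=\|\mathbf z\|_2^2+\|\mathbf G(\boldsymbol\xi)^{-1}\mathbf g(\boldsymbol\xi)\|_2^2.\tag{1.4}$$

## 2 Our Methods

This section describes the sampler of Theorem 1.3. As in pivotal sampling [DT98], pairs of rows exchange probability mass. Here, however, a whole group of pairs shares one coin. Within a group the exchanges are oriented so that their effects on $\mathbf G$ nearly cancel. Different groups use independent coins, which keeps $\mathbf g$ small.

Both the groups and the orientations come from the following algorithmic form of the Kadison–Singer theorem. Existence of such signs was proved earlier in [MSS15, KLS20].

**Theorem 2.1 (Ezeunala and Jiang [EJ26, Theorem 1.1]).** *Given rational Hermitian matrices $\mathbf H_1,\dots,\mathbf H_N$ of rank at most one, a deterministic polynomial time algorithm finds signs $s_j\in\{\pm1\}$ with $\|\sum_js_j\mathbf H_j\|\le13\|\sum_j\mathbf H_j^2\|^{1/2}$.*

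For an ordered pair of rows $\pi=(i,j)$, define the unit vector $\mathbf v_\pi=(\mathbf w_i,\mathbf w_j)/\sqrt2\in\mathbb R^{2d}$. For a nonempty set $T$ of pairs, let $\beta(T)=\|\sum_{\pi\in T}\mathbf v_\pi\mathbf v_\pi^T\|\ge1$. Apply Theorem 2.1 to the outer products of rational vectors within distance $1/(1000|T|)$ of the $\mathbf v_\pi$. This gives signs with

$$\Big\|\sum_{\pi\in T}s_\pi\mathbf v_\pi\mathbf v_\pi^T\Big\|\le\kappa\sqrt{\beta(T)},\qquad\kappa=14.\tag{2.1}$$

We call this operation *signing* $T$. Put $\gamma=(192\kappa)^{-2}$ and $\ell_0=\lceil\log_2n\rceil$.

**Algorithm 1: Pivotal Sampling with Shared Coins**

*Input:* $\mathbf A$ and an integer $k$ with $d/\gamma\le k\le n$.

1. Round $\mathbf p$ to a vector $\mathbf q$ whose entries are multiples of $2^{-\ell_0}$, as in Appendix A.
2. For $\ell=\ell_0,\dots,1$, let $h=2^{-\ell}$ and let $r$ be the largest power of two not exceeding $\gamma c2^{\ell/2}$. Then:
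   - Pair up, in any way, the indices $i$ for which $q_i/h$ is odd. Put all pairs in one group.
   - Repeat $\log_2r$ times: sign each group, split it according to the signs, and discard empty groups.
   - Sign each resulting group $T$, and draw an independent uniform $\omega_T\in\{\pm1\}$.
   - For each $T$ and each $\pi=(i,j)\in T$, add $h\omega_Ts_\pi$ to $q_i$ and subtract it from $q_j$.
3. Return $\boldsymbol\xi=\mathbf q$.

Rounding one binary digit at a time is a classical discrepancy technique [LSV86]. Doerr [Doe06] used it for randomized rounding under cardinality constraints.

## 3 Theoretical Analysis

We first define the dependence conditions. Call $S\subseteq[n]$ *feasible* if the event $\{\xi_i=1\ \forall i\in S\}$ has positive probability. A subscript $S$ denotes conditioning on this event.

**Definition 3.1 (One-sided independence conditions).** The vector $\boldsymbol\xi$ is *one-sided spectrally independent* with parameter $D$ if, for all feasible $S$ and all $\mathbf f\in\mathbb R^n$,

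$$\operatorname{Var}_S\Big(\sum_if_i\xi_i\Big)\le D\,\mathbb E_S\sum_if_i^2\xi_i.$$

It is *one-sided $\ell_\infty$-independent* with parameter $D_{\rm inf}$ if $\sum_j|\mathbb E_{S\cup\{i\}}\xi_j-\mathbb E_S\xi_j|\le D_{\rm inf}$ whenever $S\cup\{i\}$ is feasible.

The first condition is a variant of the notion introduced in [ALO20], and the second is from [KKS22]. The first bounds the largest eigenvalue of the influence matrix. The second bounds its largest absolute row sum.

**Definition 3.2 (Scalar Bernstein condition).** The vector $\boldsymbol\xi$, with mean $\mathbf p$, satisfies this condition with parameter $D$ if

$$\mathbb E\exp\Big(\sum_if_i(\xi_i-p_i)\Big)\le\exp\Big(2D\sum_ip_if_i^2\Big)\quad\text{whenever }\|\mathbf f\|_\infty\le\frac1{4D}.\tag{3.1}$$

Finally, $\boldsymbol\xi$ is *negatively cylinder dependent* if $\mathbb E\prod_{i\in S}\xi_i\le\prod_{i\in S}p_i$ and $\mathbb E\prod_{i\in S}(1-\xi_i)\le\prod_{i\in S}(1-p_i)$ for all $S$.

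Theorem 1.1 is proved in Appendix B. After reducing (a) to (b), the identity (1.4) leaves two tasks:

1. **Lower subspace embedding:** show that $\mathbf G(\boldsymbol\xi)\succeq\mathbf I/8$ with high probability.
2. **Approximate matrix-vector multiplication:** show that $\mathbb E\|\mathbf g(\boldsymbol\xi)\|_2^2\le(4Dd/k)\|\mathbf z\|_2^2$.

The second task is a variance computation, as in [SCMW24]. For the first, fix a unit vector $\mathbf x$ and sort the rows into $O(\log d)$ scales according to $|\mathbf w_i^T\mathbf x|$. Paying for a separate covering argument at every scale would cost $\log^2d$.

We avoid this by separating two costs. A single greedy approximation of $\mathbf x$ identifies the rows at all scales, up to a set of small total leverage. Its weighted description length, summed over scales, is $O(\log d)$. Once the rows at a scale are known, Gaussian smoothing handles all $\mathbf x$ at once, at cost $O(1)$ per scale. The two logarithms therefore add instead of multiplying.

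### 3.1 Improved Bounds for Every Data Matrix

By Theorem 1.2, no bound on $D$ alone can remove the logarithm, so Theorem 1.3 needs a different argument. In round $\ell$ of Algorithm 1, using $r$ groups changes $\mathbf G$ by $O(\sqrt{hr/c})$ and adds $O(\|\mathbf z\|_2^2/r)$ to the second moment of $\mathbf g$. The choice $r\approx\gamma c2^{\ell/2}$ makes both quantities decay geometrically in $\ell$. Appendix D gives the proof.

## 4 Conclusion and Future Work

Over samplers with leverage score marginals and dependence parameter $D\ge2$, the worst-case label complexity is $\Theta(D(d\log d+d/\epsilon))$. This holds whether dependence is measured spectrally or in $\ell_\infty$. The best sampler with those marginals needs $O(d/\epsilon)$ labels on every matrix.

These results are theoretical. The constants are large and we have run no experiments. A practical sampler with the guarantee of Theorem 1.3 remains to be found. Our argument also does not settle whether spectral independence implies a two-sided matrix Chernoff bound.

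## A Probability Pre-processing

Given numbers in $[0,1]$ with an integer sum, pivotal sampling [DT98] returns a random binary vector with those means and that sum. Apply it to the fractional parts of $2^{\ell_0}p_i$ to get $\boldsymbol\eta$, and set $q_i=2^{-\ell_0}(\lfloor2^{\ell_0}p_i\rfloor+\eta_i)$. Then $\mathbf q\in[0,1]^n$, we have $q_i=1$ outside $\mathcal R$, and

$$\sum_iq_i=k,\qquad\mathbb Eq_i=p_i,\qquad|q_i-p_i|\le\frac1n,\qquad\operatorname{Var}(q_i)\le\frac{p_i}n.$$

The triangle inequality and Cauchy–Schwarz therefore give

$$\|\mathbf G(\mathbf q)-\mathbf I\|\le\frac1c,\qquad\mathbb E\|\mathbf g(\mathbf q)\|_2^2\le n\sum_{i\in\mathcal R}\operatorname{Var}(q_i)\frac{\tau_iz_i^2}{p_i^2}\le\frac{\|\mathbf z\|_2^2}c.\tag{A.1}$$

## B Proof of Theorem 1.1

**From spectral independence to the Bernstein condition.** The *tilt* of a distribution by $\mathbf h\in\mathbb R^n$ reweights each outcome by $e^{\mathbf h^T\boldsymbol\xi}$ and renormalizes. Tilting does not change the feasible sets, and it commutes with conditioning. See Section 1.3 for earlier versions of the next two lemmas.

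**Lemma B.1.** *Under hypothesis (a), every tilt with $\|\mathbf h\|_\infty\le1/(4D)$ is one-sided spectrally independent with parameter $2D$.*

*Proof.* We may assume that $\boldsymbol\xi$ is not deterministic. Put $a_i=2Dh_i+1/2\in[0,1]$, and let $\mu_t$ be the tilt by $t(a_1,\dots,a_n)$. Since $\sum_i\xi_i$ is constant, the tilt by $\mathbf h$ equals $\mu_{1/(2D)}$.

Write $F=\sum_if_i\xi_i$ and $Q=\sum_if_i^2\xi_i$. The best spectral independence parameter of $\mu_t$ is

$$K(t)=\max_{S,\mathbf f}\frac{\operatorname{Var}_{t,S}F}{\mathbb E_{t,S}Q}>0.$$

Here $S$ ranges over feasible sets, and $\mathbf f$ over unit vectors supported on $\{i:S\cup\{i\}\text{ is feasible}\}$. This is a maximum of smooth functions over a fixed compact set, so $K$ is locally Lipschitz. Wherever $K$ is differentiable, $K'(t)$ equals the $t$-derivative of the ratio at a maximizer.

Fix such a $t$ and a maximizer $(S,\mathbf f)$. Take all expectations under $\mu_t$ conditioned on $S$. The variable $W=(F-\mathbb EF)^2-KQ$ has mean zero, and differentiating the ratio gives

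$$K'\,\mathbb EQ=\operatorname{Cov}\Big(\sum_ia_i\xi_i,\,W\Big)=\sum_ia_i\,\mathbb E[\xi_iW].$$

Let $q_i=\mathbb E\xi_i$ and $\Delta_i=\mathbb E[F\mid\xi_i=1]-\mathbb EF$, omitting indices with $q_i=0$. The definition of $K$, applied to $S\cup\{i\}$, gives

$$\mathbb E[\xi_iW]=q_i\big(\operatorname{Var}(F\mid\xi_i=1)+\Delta_i^2-K\,\mathbb E[Q\mid\xi_i=1]\big)\le q_i\Delta_i^2.$$

Cauchy–Schwarz and the definition of $K$, applied to $S$, give

$$\sum_iq_i\Delta_i^2=\operatorname{Cov}\Big(\sum_i\Delta_i\xi_i,\,F\Big)\le\Big(K\sum_iq_i\Delta_i^2\Big)^{1/2}(\operatorname{Var}F)^{1/2}.$$

Hence $\sum_iq_i\Delta_i^2\le K\operatorname{Var}F=K^2\,\mathbb EQ$. Since $0\le a_i\le1$, we get $K'\le K^2$ almost everywhere. Integrating $(1/K)'\ge-1$ gives $1/K(t)\ge1/D-t$. Take $t=1/(2D)$. ∎

**Lemma B.2.** *Hypothesis (a) implies hypothesis (b).*

*Proof.* Fix $\mathbf f$ with $\|\mathbf f\|_\infty\le1/(4D)$ and define $F,Q$ as above. Let a subscript $t\in[0,1]$ now denote the tilt by $t\mathbf f$, and put $M(t)=\mathbb E_tQ$. Lemma B.1 gives

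$$\operatorname{Var}_tF\le2DM(t),\qquad\operatorname{Var}_tQ\le2D\|\mathbf f\|_\infty^2M(t).$$

So $M'(t)=\operatorname{Cov}_t(Q,F)\le M(t)/2$, and $M(t)\le2M(0)$ on $[0,1]$. The function $\psi(t)=\log\mathbb Ee^{t(F-\mathbb EF)}$ has $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\operatorname{Var}_tF\le4DM(0)$. Thus $\psi(1)\le2DM(0)$, which is (3.1). ∎

For the rest of the proof of Theorem 1.1 we assume only (3.1).

**Lower subspace embedding.** Let $\varphi(t)=1-\cos t$. Then $0\le\varphi(t)\le t^2/2$ for all $t$, and $\varphi(t)\ge t^2/3$ for $|t|\le1$. The next lemma applies the PAC-Bayesian smoothing method of [AC11, Oli16] to $\varphi$.

**Lemma B.3.** *Fix $B\subseteq[n]$ and $s>0$. With probability at least $1-e^{-s}$, every $\mathbf y\in\mathbb R^d$ satisfies*

$$\sum_{i\in B}(p_i-\xi_i)\,\varphi(\mathbf w_i^T\mathbf y)\le\frac{p(B)}{96}+1728D\,(\|\mathbf y\|_2^2+s).$$

*Proof.* Let $\theta=1/(1728D)$. For $\boldsymbol\zeta\in\mathbb R^d$, put

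$$H(\boldsymbol\zeta)=\theta\sum_{i\in B}(p_i-\xi_i)\big(1-\sqrt e\cos(\mathbf w_i^T\boldsymbol\zeta)\big)-18D\theta^2p(B).$$

Since $|1-\sqrt e\cos t|\le3$, condition (3.1) gives $\mathbb E_{\boldsymbol\xi}e^{H(\boldsymbol\zeta)}\le1$ for each fixed $\boldsymbol\zeta$. Now let $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I)$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\boldsymbol\zeta}e^{H(\boldsymbol\zeta)}\le e^s$ with probability at least $1-e^{-s}$ over $\boldsymbol\xi$.

On this event, a Gaussian change of variables and Jensen's inequality give, for every $\mathbf y$,

$$e^s\ge\mathbb E_{\boldsymbol\zeta}\,e^{H(\boldsymbol\zeta+\mathbf y)-\boldsymbol\zeta^T\mathbf y-\|\mathbf y\|_2^2/2}\ge\exp\big(\mathbb E_{\boldsymbol\zeta}H(\boldsymbol\zeta+\mathbf y)-\|\mathbf y\|_2^2/2\big).$$

Each $\mathbf w_i$ is a unit vector, so $\sqrt e\,\mathbb E\cos(\mathbf w_i^T(\boldsymbol\zeta+\mathbf y))=\cos(\mathbf w_i^T\mathbf y)$. Take logarithms, divide by $\theta$, and use $18D\theta=1/96$. ∎

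The following proposition is the main step. Its decomposition into approximate level sets is in the style of [BLM89]. The bound (B.1) plays the role that Euclidean convexity plays in the chaining argument of [Rud99].

**Proposition B.4.** *If (3.1) holds and $k\ge CDd\log(2d/\delta)$, then $\mathbf G(\boldsymbol\xi)\succeq\mathbf I/8$ with probability at least $1-\delta$.*

*Proof.* Put $L=\lceil\log_4(2d)\rceil$ and $\sigma_m=2^{-m}$ for $0\le m\le L$.

*Step 1: a small dictionary.* We use the $\epsilon$-net theorem for halfspaces [HW87; Mat02, Chapter 10]. For every finitely supported probability measure on $\mathbb R^d$ and every $\alpha\in(0,1/2]$, some $O((d/\alpha)\log(1/\alpha))$ support points meet every open halfspace of measure at least $\alpha$.

Apply it to the measure with mass $\tau_i/d$ at $\mathbf w_i$, with $\alpha=1/(32d(L+1))$. We obtain a fixed set $\mathcal N\subseteq[n]$ of size at most $(2d)^C$ such that, for all $\mathbf v\in\mathbb R^d$ and $t>0$,

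$$\max_{j\in\mathcal N}|\mathbf w_j^T\mathbf v|\le t\quad\Longrightarrow\quad\tau(\{i:|\mathbf w_i^T\mathbf v|>t\})\le\frac1{16(L+1)}.$$

*Step 2: greedy approximation.* Given a unit vector $\mathbf x$, start from $\mathbf y=\mathbf 0$ and perform rounds $m=0,\dots,L$. In round $m$, as long as some $j\in\mathcal N$ has $|\mathbf w_j^T(\mathbf x-\mathbf y)|>\sigma_m/8$, take the first such $j$ and update

$$\mathbf y\leftarrow\mathbf y+\frac{\sigma_m}8\operatorname{sign}\big(\mathbf w_j^T(\mathbf x-\mathbf y)\big)\,\mathbf w_j.$$

Each update lowers $\|\mathbf x-\mathbf y\|_2^2$ by at least $\sigma_m^2/64$. So the numbers $N_m$ of updates in each round satisfy $\sum_mN_m\sigma_m^2\le64$.

Let $\mathbf y_m$ be the value of $\mathbf y$ after round $m$. Define disjoint sets

$$B_m=\{i\in\mathcal R:\ m\text{ is the first index with }|\mathbf w_i^T\mathbf y_m|>3\sigma_m/8\}.$$

Record rounds $0,\dots,m$ as a word, with one letter for each signed update and one marking the end of each round. The alphabet has $J=2|\mathcal N|+1$ letters. This *transcript* determines $B_m$. Its length $\ell_m=m+1+\sum_{l\le m}N_l$ satisfies

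$$\sum_m\sigma_m^2\ell_m\le\frac{16}9+\frac43\cdot64\le88.\tag{B.1}$$

*Step 3: the union bound.* For every possible transcript, of length $\ell$ say, apply Lemma B.3 to the set it determines, with $s=\ell\log(2J)+\log(1/\delta)$. These sets do not depend on $\boldsymbol\xi$. The total failure probability is at most $\sum_{\ell\ge1}J^\ell(2J)^{-\ell}\delta=\delta$. Assume that no failure occurs.

Let $\mathbf x$ be any unit vector and write $t_i=\mathbf w_i^T\mathbf x$. Use the inequality for $B_m$ at $\mathbf y=\mathbf x/\sigma_m$, multiply it by $\sigma_m^2$, and sum over $m$. Because the $B_m$ are disjoint,

$$\begin{aligned}\frac12\sum_{i\in\mathcal R}\xi_it_i^2&\ge\sum_m\sum_{i\in B_m}\xi_i\,\sigma_m^2\,\varphi(t_i/\sigma_m)\\&\ge c\sum_m\sum_{i\in B_m}\tau_i\,\sigma_m^2\Big(\varphi(t_i/\sigma_m)-\frac1{96}\Big)-1728D\Lambda.\end{aligned}\tag{B.2}$$

By (B.1), we may take $\Lambda=(L+1)+88\log(2J)+\frac43\log(1/\delta)=O(\log(2d/\delta))$.

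*Step 4: the main term.* Let $E$ be the set of $i$ with $|\mathbf w_i^T(\mathbf x-\mathbf y_m)|>\sigma_m/8$ for some $m$. By Step 1, $\tau(E)\le1/16$. The rows of $\mathcal R$ are of three kinds.

- If $i\in B_m\setminus E$, then $|t_i|>\sigma_m/4$. Also $|t_i|\le\sigma_m$: this is trivial for $m=0$, and otherwise $|t_i|\le3\sigma_{m-1}/8+\sigma_{m-1}/8=\sigma_m$. Hence $\varphi(t_i/\sigma_m)\ge t_i^2/(3\sigma_m^2)\ge1/48$. The summand for $i$ in the last line of (B.2) is thus at least $\tau_it_i^2/6$.
- If $i\notin E$ lies in no $B_m$, then $|t_i|\le\sigma_L/2$. These rows have $\sum\tau_it_i^2\le d\sigma_L^2/4\le1/8$.
- The rows in $E$ have $\sum\tau_it_i^2\le1/16$. Their summands total at least $-\tau(E)/96$.

Let $\rho=\sum_{i\in\mathcal R}\tau_it_i^2\le1$. The last double sum in (B.2) is at least

$$\frac16\Big(\rho-\frac18-\frac1{16}\Big)-\frac1{16\cdot96}\ge\frac\rho6-\frac1{24}.$$

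The rows outside $\mathcal R$ contribute exactly $1-\rho$ to $\mathbf x^T\mathbf G(\boldsymbol\xi)\mathbf x$. Therefore

$$\mathbf x^T\mathbf G(\boldsymbol\xi)\mathbf x=1-\rho+\frac1c\sum_{i\in\mathcal R}\xi_it_i^2\ge1-\frac{2\rho}3-\frac1{12}-\frac{3456D\Lambda}c\ge\frac14-\frac{3456D\Lambda}c.$$

Since $c\ge k/d$, this is at least $1/8$ when $C$ is large enough. ∎

**Approximate matrix-vector multiplication.** Replace $\mathbf f$ by $t\mathbf f$ in (3.1) and compare second-order terms as $t\to0$. This gives $\operatorname{Var}(\sum_if_i\xi_i)\le4D\sum_ip_if_i^2$ for all $\mathbf f$. Apply this to each coordinate of $\mathbf g(\boldsymbol\xi)=\sum_{i\in\mathcal R}(\xi_i-p_i)z_i\mathbf u_i/p_i$ to get

$$\mathbb E\|\mathbf g(\boldsymbol\xi)\|_2^2\le4D\sum_{i\in\mathcal R}\frac{\tau_iz_i^2}{p_i}\le\frac{4Dd}k\|\mathbf z\|_2^2.$$

**Putting it all together.** By Markov's inequality, $64\|\mathbf g(\boldsymbol\xi)\|_2^2\le\epsilon\|\mathbf z\|_2^2$ except with probability $256Dd/(\epsilon k)\le\delta/2$. By Proposition B.4, $\|\mathbf G(\boldsymbol\xi)^{-1}\|\le8$ except with probability $\delta/2$. When both bounds hold, (1.4) gives (1.1). This proves Theorem 1.1. ∎

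### B.1 Proof of Corollary 1.1

For part 1, fix a feasible $S$, let $q_i=\mathbb E_S\xi_i$, and discard indices with $q_i=0$. The matrix $\operatorname{diag}(\mathbf q)^{-1}\operatorname{Cov}_S(\boldsymbol\xi)$ has entries $\mathbb E_{S\cup\{i\}}\xi_j-\mathbb E_S\xi_j$. Its absolute row sums, and hence its eigenvalues, are at most $D_{\rm inf}$. It is similar to $\operatorname{diag}(\mathbf q)^{-1/2}\operatorname{Cov}_S(\boldsymbol\xi)\operatorname{diag}(\mathbf q)^{-1/2}$, so hypothesis (a) holds with $D=D_{\rm inf}$. This argument appears in [SCMW24] for $S=\emptyset$.

For part 2, we follow [PS97]. Suppose $\|\mathbf h\|_\infty\le1$ and all entries of $\mathbf h$ have the same sign. Write $e^{h_i\xi_i}$ as $1+(e^{h_i}-1)\xi_i$ if $\mathbf h\ge0$, and as $e^{h_i}+(1-e^{h_i})(1-\xi_i)$ if $\mathbf h\le0$. All coefficients are nonnegative, so expanding the product gives

$$\mathbb Ee^{\mathbf h^T(\boldsymbol\xi-\mathbf p)}\le\prod_i\mathbb Ee^{h_i(\xi_i-p_i)}\le\exp\Big(\sum_ip_i(e^{h_i}-1-h_i)\Big)\le\exp\Big(\sum_ip_ih_i^2\Big).$$

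Split $\mathbf f=\mathbf f_+-\mathbf f_-$ and apply Cauchy–Schwarz, using this bound for $\mathbf h=2\mathbf f_+$ and $\mathbf h=-2\mathbf f_-$. The result is (3.1) with $D=1$. ∎

### B.2 Separating the Two Independence Conditions

Let $k\ge4$, and let $\mathbf A$ have $2k$ rows of equal leverage, arranged in $k$ pairs. A sign $s_j$ selects one row from pair $j$. Take $s_1$ uniform. Given $s_1$, take the other signs independent with mean $s_1/\sqrt k$. All marginals equal $1/2$. Conditioning on $s_1=1$ shows that $D_{\rm inf}\ge1+(k-1)/\sqrt k\ge\sqrt k$.

Now condition on any feasible set, which fixes some of the signs. A linear statistic has the form $F=\sum_jf_j(s_j)$. Put $a_j=(f_j(1)-f_j(-1))/2$ for the unfixed $j\ge2$, and $a_j=0$ otherwise. The law of total variance, with respect to $s_1$, gives

$$\operatorname{Var}\Big(\sum_ja_js_j\Big)\le\sum_ja_j^2+\frac1k\Big(\sum_ja_j\Big)^2\le2\sum_ja_j^2.$$

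Each unfixed $s_j$ with $j\ge2$ takes either value with probability at least $1/4$, so $a_j^2\le2\,\mathbb Ef_j(s_j)^2$. Hence

$$\operatorname{Var}F\le2\,\mathbb Ef_1(s_1)^2+4\sum_ja_j^2\le8\sum_j\mathbb Ef_j(s_j)^2,$$

and hypothesis (a) holds with $D=8$.

## C Proof of Theorem 1.2

**The instance.** Let $M$ be large. For each $(j,l)\in[d]\times[M]$, let $\mathbf A$ contain a *cluster* of $D$ copies of the standard basis vector $\mathbf e_j$. The sampler chooses $m$ of the $dM$ clusters uniformly without replacement and takes all their rows. All leverage scores are equal, as are all marginals.

Conditioning on a feasible set fixes some clusters and leaves a uniform sample of the rest. Let $q$ be the conditional marginal of an unfixed cluster. Conditioning on one more cluster raises its marginal by $1-q$ and lowers those of the other clusters by $1-q$ in total. Thus $D_{\rm inf}\le2D$.

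Give every row of cluster $(j,l)$ the label $\theta_j+\eta_{jl}$, where the $\theta_j\sim N(0,R^2)$ and $\eta_{jl}\sim N(0,1)$ are independent. It suffices to show that, for large $M$ and $R$, every estimator $\hat{\mathbf x}$ fails with probability at least $1/20$ on this random $\mathbf b$.

**Reduction to estimating $\boldsymbol\theta$.** We have $x_j^*=\theta_j+\frac1M\sum_l\eta_{jl}$. The excess loss of $\hat{\mathbf x}$ is $DM\|\hat{\mathbf x}-\mathbf x^*\|_2^2$, and the optimal loss is at most $D\sum_{j,l}\eta_{jl}^2$. By the law of large numbers, (1.1) implies $\|\hat{\mathbf x}-\boldsymbol\theta\|_2^2\le4\epsilon d$ outside an event whose probability tends to zero as $M\to\infty$. That event does not depend on the estimator or on $R$.

Let $n_j$ count the sampled clusters of type $j$. Given the observations, the $\theta_j$ are independent Gaussians with variances $1/(n_j+R^{-2})$. By Anderson's inequality, a ball of fixed radius has the largest Gaussian measure when it is centered at the mean. So, with $\zeta_j$ independent standard Gaussians, the failure probability is at least

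$$\Pr\Big[\sum_j\frac{\zeta_j^2}{n_j+R^{-2}}>4\epsilon d\Big]-o(1).\tag{C.1}$$

The assumption on $m$ implies that one of the following two cases holds.

**Case $m\le d/(40\epsilon)$.** Some $r\ge d/2$ of the indices have $n_j\le2m/d\le1/(20\epsilon)$. For large $R$, the sum in (C.1) exceeds $16\epsilon$ times a $\chi_r^2$ variable. The Paley–Zygmund inequality gives $\Pr[\chi_r^2\ge r/2]\ge1/12$. So (C.1) is at least $1/12-o(1)$.

**Case $m\le(d\log d)/40$.** Here $d\ge2$. As $M\to\infty$, the counts $n_j$ converge in law to those of $m$ independent uniform draws from $[d]$. In that limit, the number $Z$ of indices with $n_j=0$ has mean

$$\lambda=d(1-1/d)^m\ge de^{-2m/d}\ge1.$$

Since $(1-2/d)^m\le(1-1/d)^{2m}$, we have $\mathbb EZ^2\le\lambda+\lambda^2$. Thus $\Pr[Z>0]\ge\lambda^2/\mathbb EZ^2\ge1/2$. When $n_j=0$, the sum in (C.1) is at least $R^2\zeta_j^2$. So (C.1) exceeds $1/3$ for large $M$ and $R$. ∎

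## D Proof of Theorem 1.3

Assume $k\ge d/\gamma$. Then $\gamma c\ge1$, so $r\ge1$ in every round.

**Sample size and marginals.** At the start of round $\ell$, all $q_i$ are multiples of $h=2^{-\ell}$, and $\sum_iq_i/h=k2^\ell$ is even. So the indices with $q_i/h$ odd can be paired. They satisfy $h\le q_i\le1-h$, and in particular lie in $\mathcal R$. The update keeps $\mathbf q$ in $[0,1]^n$, preserves its sum, and makes every entry a multiple of $2h$. It also has conditional mean zero. The output is therefore a binary vector with exactly $k$ ones and mean $\mathbf p$.

**Subspace embedding.** We show by induction that $\|\mathbf G(\mathbf q)-\mathbf I\|\le1/2$ throughout. By (A.1), the initial error is at most $1/4$. Suppose the bound holds up to the start of round $\ell$, and let $P$ be the set of all pairs in that round.

For $\pi=(i,j)$, the matrix $\mathbf v_\pi\mathbf v_\pi^T$ is dominated by the block diagonal matrix with blocks $\mathbf w_i\mathbf w_i^T$ and $\mathbf w_j\mathbf w_j^T$. Paired rows have $q_i\ge h$, so

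$$\beta(P)\le\frac ch\|\mathbf G(\mathbf q)\|\le\frac{2c}h.$$

When a group $T$ is split, (2.1) shows that each part $T'$ has $\beta(T')\le(\beta(T)+\kappa\sqrt{\beta(T)})/2$. Hence $\sqrt{\beta(T')}\le(\sqrt{\beta(T)}+\kappa/2)/\sqrt2$. After $\log_2r$ splits, every group satisfies

$$\sqrt{\beta(T)}\le\sqrt{\frac{2c}{hr}}+2\kappa\le2\sqrt{\frac c{hr}},\tag{D.1}$$

where the last step uses $c/(hr)\ge1/\gamma\ge16\kappa^2$.

The round changes $\mathbf G$ by

$$\frac hc\sum_T\omega_T\sum_{\pi=(i,j)\in T}s_\pi(\mathbf w_i\mathbf w_i^T-\mathbf w_j\mathbf w_j^T).$$

Each inner sum is twice the difference of the two diagonal blocks of $\sum_{\pi\in T}s_\pi\mathbf v_\pi\mathbf v_\pi^T$. By (2.1), its norm is at most $4\kappa\sqrt{\beta(T)}$. There are at most $r$ groups, so by (D.1) the change has norm at most

$$8\kappa\sqrt{hr/c}\le8\kappa\sqrt\gamma\;2^{-\ell/4}.$$

These bounds sum over $\ell\ge1$ to at most $48\kappa\sqrt\gamma=1/4$. This closes the induction and proves part 1.

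**Approximate matrix-vector multiplication.** Let $I(T)$ be the set of rows occurring in group $T$. Round $\ell$ changes $\mathbf g$ by $\sum_T\omega_T\mathbf g_T$, where

$$\mathbf g_T=h\sum_{i\in I(T)}\pm\frac{z_i}{\sqrt{cp_i}}\,\mathbf w_i$$

and the signs are determined before the coins of that round are drawn. Looking at the two diagonal blocks of $\sum_{\pi\in T}\mathbf v_\pi\mathbf v_\pi^T$ gives $\|\sum_{i\in I(T)}\mathbf w_i\mathbf w_i^T\|\le4\beta(T)$. By (D.1) and $h\le q_i$,

$$\|\mathbf g_T\|_2^2\le4\beta(T)\,h^2\sum_{i\in I(T)}\frac{z_i^2}{cp_i}\le\frac{16}r\sum_{i\in I(T)}\frac{q_i}{p_i}z_i^2.$$

The coins are independent, the sets $I(T)$ are disjoint, and $\mathbb Eq_i=p_i$. So the change in $\mathbf g$ has second moment at most

$$\frac{16}r\|\mathbf z\|_2^2\le\frac{32\cdot2^{-\ell/2}}{\gamma c}\|\mathbf z\|_2^2.$$

The changes in different rounds are martingale differences, so their second moments add. Together with (A.1), this gives $\mathbb E\|\mathbf g(\boldsymbol\xi)\|_2^2\le80\|\mathbf z\|_2^2/(\gamma c)$.

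**Putting it all together.** By part 1, $\|\mathbf G(\boldsymbol\xi)^{-1}\|\le2$ for every outcome. So (1.4) and $c\ge k/d$ give

$$\mathbb E\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2\le\Big(1+\frac{320\,d}{\gamma k}\Big)\|\mathbf z\|_2^2,$$

which is part 2. Markov's inequality, applied to the excess loss, gives (1.1) with probability $99/100$ for $k=O(d/\epsilon)$.

For rational $\mathbf A$, the numbers $\tau_i$, $c$ and $p_i$ can be computed as rationals of polynomial bit length. The vectors $\mathbf w_i$ can be approximated to the required accuracy in polynomial time. There are $\ell_0$ rounds, each making $O(n\log(2cn))$ calls to Theorem 2.1. The coins of rational bias used in Appendix A can be simulated exactly in expected polynomial time. ∎
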